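# Sampling Optimized Random Features with Two Measurements and a Coin: A Short Proof without Singular Value Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features make kernel methods scalable, and fewer features are needed when their distribution is adapted to the data. Yamasaki, Subramanian, Sonoda, and Koashi proved that a quantum computer can sample such an optimized feature in time linear in the data dimension. Their proof applies an inverse square root of an operator, using block encodings, singular value transformation, and variable-time amplitude amplification. Here we prove the same theorem, in the same input model, without these tools. Our sampler proposes a feature and alternates two projective measurements until one fails or a biased coin shows heads. A geometric series shows that the accepted feature has exactly the optimized distribution. The runtime follows because the first head ends the whole algorithm.

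## 1 Introduction

Random features [2] replace a kernel by a small random sample of its Fourier modes. Bach [3] identified a data-dependent distribution of modes for which the required sample size is nearly minimal. The main theorem of Yamasaki et al. [1, Theorem 1] bounds the quantum runtime of sampling from a discretized version of this distribution. This paper gives an elementary proof of that theorem.

**Learning with random features:** To learn a function of $D$ variables, one samples frequencies $v_0,\dots,v_{M-1}$ and fits a linear combination of the functions $\mathrm e^{-2\pi\mathrm i v_m\cdot x}$. The optimized distribution weights each frequency by its *leverage score*, a quadratic form in the regularized inverse of the kernel's integral operator. The fitting is classical, and we study only the sampling.

**Problem:** On a grid of side $G$, the operator to be inverted has dimension $G^D$ and may be dense and of full rank. Ref. [1] builds a block encoding of it from quantum Fourier transforms (QFTs). It then applies the inverse square root to an entangled state by quantum singular value transformation (QSVT) [4]. Variable-time amplitude amplification [5] keeps the cost linear in the condition number. A complete verification thus involves polynomial approximation, the realization of polynomials by circuits, and the analysis of variable-time algorithms.

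**Our contributions:** We show that none of this machinery is needed.

- (Propositions 1 and 2) **Two alternating measurements and a coin accept a proposed feature with probability exactly proportional to its leverage score.** Ordinary rejection sampling then gives the optimized distribution.
- (Theorem 1) **This sampler attains the worst-case runtime of Ref. [1].** The proof consists of a trace inequality, a geometric series, and two geometric tail bounds. For learning accuracy $\epsilon\le1$, the only imported results are circuits for arithmetic and for a uniform superposition. Adding Grover search to the proposal step covers $\epsilon>1$.

**Comparison with previous works:** We know of no other proof of this runtime bound than the one in Ref. [1]. Ref. [6] uses that sampler as a subroutine. Isogai, Murao, and Yamasaki [7] give a classical sampler with runtime polynomial in $D$, so we make no claim of exponential speedup. Their bound contains the factor $(Q_{\max}/\epsilon)^{18}\Delta^{-6}$, in the notation below, and does not imply Theorem 1.

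Our ingredients have precedents. Alternating measurements are due to Marriott and Watrous [8]. Zhang, Bosse, and Cubitt [9] prepare Gibbs states by a process that stops on a coin toss and restarts on a failed measurement. Benedetti, Rosmanis, and Rosenkranz [10] use that process to prepare a mixed state approximately proportional to $A^{-1}$, given a block encoding of $\sqrt{1-A/\|A\|}$. Gavreev, Fedorov, and Kiktenko [11] realize rational acceptance probabilities exactly from a controlled quantum walk, including a regularized resolvent. Refs. [10, 11] are the closest to our method, and the scalar case of Proposition 2 is the logistic Bernoulli factory [12].

What we add is a pair of measurements, read off from the feature expansion of the kernel, that turns these ideas into a direct proof of the theorem. We invoke no result of Refs. [1, 4–12].

## 2 Setting of sampling optimized random features

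### 2.1 Notation on quantum computation

As in Ref. [1], runtime counts arbitrary one- and two-qubit gates, and an oracle and its inverse have the same cost. We describe algorithms with intermediate measurements, which can be deferred in the usual way.

To *test* an orthogonal projector $\Pi$ means to perform the measurement $\{\Pi,1-\Pi\}$. The test *passes* on the first outcome. A state $|\xi\rangle$ passes successive tests $\Pi_1,\dots,\Pi_t$ with probability $\|\Pi_t\cdots\Pi_1|\xi\rangle\|^2$.

The notation $\widetilde O$ hides factors polylogarithmic in its argument. Logarithms in runtime bounds are read as at least $1$.

### 2.2 Kernel and data in discretized representation

The data domain, the feature set, and the feature map are

$$
\tilde{\mathcal X}=\{0,\dots,G-1\}^D,\qquad \mathcal V_G=\tilde{\mathcal X}/G,\qquad \varphi(v,x)=\mathrm e^{-2\pi\mathrm i v\cdot x}.
$$

Following Ref. [1, Sec. 3.2], the kernel is real and is given by weights $Q^{(\tau)}\ge0$ through

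$$
\tilde k(x',x)=G^{-D}\sum_{v\in\mathcal V_G}Q^{(\tau)}(v)\,\overline{\varphi(v,x')}\,\varphi(v,x).\tag{1}
$$

Every $G$-periodic translation-invariant kernel has this form on the grid, by discrete Fourier inversion. Let $Q_{\max}$ be the maximum of $Q^{(\tau)}$, and let $\hat q$ be the empirical distribution of the data on $\tilde{\mathcal X}$. We write $\mathbf k$ for the matrix with entries $\tilde k(x',x)$, $\hat{\mathbf q}$ for the diagonal matrix of $\hat q$, and $|\varphi_v\rangle=\sum_x\varphi(v,x)|x\rangle$.

For a learning accuracy $\epsilon>0$, the *optimized distribution* on $\mathcal V_G$ is

$$
p^*(v)\ \propto\ Q^{(\tau)}(v)\,\langle\varphi_v|\,\hat{\mathbf q}\,(\mathbf k\hat{\mathbf q}+\epsilon)^{-1}|\varphi_v\rangle.\tag{2}
$$

This is the distribution denoted by $Q_\epsilon^*(v)P^{(\tau)}(v)$ in Ref. [1].

## 3 Sampling optimized random features

### 3.1 Main idea of the sampler

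Put $w(u)=Q^{(\tau)}(u)/Q_{\max}\in[0,1]$ and $\lambda=\epsilon/Q_{\max}$. We use a feature register, a flag qubit, and a data register. Define the unit vectors

$$
|\pi\rangle=G^{-D/2}\sum_{u\in\mathcal V_G}\Big(\sqrt{w(u)}\,|u,1\rangle+\sqrt{1-w(u)}\,|u,0\rangle\Big),
\qquad
|\psi_u\rangle=\sqrt{\hat{\mathbf q}}\,|\varphi_u\rangle,
$$

the first on the feature register and the flag, and the second on the data register. Set

$$
\mathbf H=G^{-D}\sum_{u}w(u)\,|\psi_u\rangle\langle\psi_u|,
\qquad
\ell(v)=\lambda\,\langle\psi_v|(\mathbf H+\lambda)^{-1}|\psi_v\rangle.\tag{3}
$$

Then $p^*(v)\propto w(v)\ell(v)$ (Proposition 1 in Supplementary Material). Measuring $|\pi\rangle$ gives $(v,1)$ with probability $G^{-D}w(v)$. It therefore remains to accept the classical value $v$ with probability $\ell(v)$.

To do so, we prepare $|\pi\rangle\otimes|\psi_v\rangle$ and alternately test the projectors

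$$
\mathbf S=1-\sum_u|u,1\rangle\langle u,1|\otimes|\psi_u\rangle\langle\psi_u|,
\qquad
\mathbf R=|\pi\rangle\langle\pi|\otimes1.\tag{4}
$$

The first $t$ tests all pass with probability $\langle\psi_v|(1-\mathbf H)^t|\psi_v\rangle$. Before each test we toss a coin with heads probability $\gamma=\lambda/(1+\lambda)$, and we accept on heads. Summing over $t$ gives the acceptance probability $\ell(v)$ (Proposition 2).

One trial may need about $1/\lambda$ tests, and about $1/\lambda$ trials may be needed. These two costs do not multiply. The first head ends the whole algorithm, so the expected number of tests *over all trials together* is $1/\lambda=Q_{\max}/\epsilon$.

### 3.2 Runtime analysis of the sampler

The input model is that of Ref. [1]:

- An oracle $\mathcal O_\rho$ maps $|0\rangle$ to $\sum_x\sqrt{\hat q(x)}\,|x\rangle$ in time $T_\rho$.
- An oracle $\mathcal O_\tau$ evaluates $Q^{(\tau)}$ reversibly in time $T_\tau$.
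- The value $Q_{\max}$ is given, and $\tilde k(0,0)\ge c$ for a fixed constant $c>0$.

As there, $T_\rho$ and $T_\tau$ are the costs at the working precision. No assumption is made on sparsity or rank.

**Theorem 1.** *For any $\epsilon>0$ and any precision $0<\Delta\le1/2$, a quantum algorithm samples from a distribution $p$ on $\mathcal V_G$ with $\sum_v|p(v)-p^*(v)|\le\Delta$ in worst-case time*

$$
T_1=O(D\log G\log\log G+T_\rho+T_\tau)\times\widetilde O\big(\kappa\operatorname{polylog}(1/\Delta)\big),
\qquad
\kappa=\max\Big\{\frac{Q_{\max}}{\epsilon},\sqrt{Q_{\max}}\Big\}.
$$

*It makes $O(\kappa\log(1/\Delta))$ oracle queries.*

For $\epsilon=O(\sqrt{Q_{\max}})$, and in particular for all $\epsilon\le1$, we have $\kappa=O(Q_{\max}/\epsilon)$. This is the bound as printed in Ref. [1]. The proof there also obtains the term $\sqrt{Q_{\max}}$ and absorbs it in the last line. We keep it visible because it is necessary for larger $\epsilon$ (Remark 1).

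The learning algorithm of Ref. [1, Theorem 2] uses its sampler only through the output distribution and $T_1$, so our sampler can be substituted there.

## 4 Conclusion

We have proved the runtime bound for sampling optimized random features by rejection sampling. The regularized inverse is never applied to a state or approximated by a polynomial. It appears only in the analysis, as the sum of a geometric series whose ratio is set by a coin.

## Broader Impact

This work is theoretical. It makes a known result easier to verify and to teach. The sampler still requires a fault-tolerant quantum computer and coherent access to the data.

# Supplementary Material

Section A rewrites the optimized distribution, and Section B computes the acceptance probability. Section C states the algorithm and proves Theorem 1. Throughout, we write

$$
s=\operatorname{Tr}\mathbf H=G^{-D}\sum_uw(u)=\frac{\tilde k(0,0)}{Q_{\max}}.
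$$

Thus $c/Q_{\max}\le s\le1$ and $0\le\mathbf H\le s$.

## A Optimized distribution as a rejection rule

**Proposition 1** (Target and success probability). *There is $a>0$ such that*

$$
G^{-D}w(v)\,\ell(v)=a\,p^*(v)\quad\text{for all }v,
\qquad\text{and}\qquad
\frac1a\le\frac1\lambda+\frac1s.
$$

*Proof.* Since $\tilde k$ is real, conjugating (1) gives $\mathbf k=G^{-D}\sum_uQ^{(\tau)}(u)|\varphi_u\rangle\langle\varphi_u|$. Hence $\sqrt{\hat{\mathbf q}}\,\mathbf k\sqrt{\hat{\mathbf q}}=Q_{\max}\mathbf H$, and so

$$
\sqrt{\hat{\mathbf q}}\,(\mathbf k\hat{\mathbf q}+\epsilon)=Q_{\max}(\mathbf H+\lambda)\sqrt{\hat{\mathbf q}}.
$$

Both operators in parentheses are invertible, because $\mathbf k\hat{\mathbf q}$ has the same eigenvalues as $Q_{\max}\mathbf H\ge0$. Therefore

$$
\hat{\mathbf q}\,(\mathbf k\hat{\mathbf q}+\epsilon)^{-1}=Q_{\max}^{-1}\sqrt{\hat{\mathbf q}}\,(\mathbf H+\lambda)^{-1}\sqrt{\hat{\mathbf q}}.
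$$

The quadratic form in (2) thus equals $\ell(v)/\epsilon$, which proves the proportionality. Summing over $v$ and using $0\le\mathbf H\le s$ gives

$$
a=\lambda\operatorname{Tr}\big[\mathbf H(\mathbf H+\lambda)^{-1}\big]\ge\frac{\lambda\operatorname{Tr}\mathbf H}{s+\lambda}=\frac{\lambda s}{s+\lambda}.\qquad\blacksquare
$$

## B Acceptance by alternating measurements

**Proposition 2** (Acceptance probability). *Starting from $|\pi\rangle\otimes|\psi_v\rangle$, test $\mathbf S,\mathbf R,\mathbf S,\mathbf R,\dots$ in turn. Before each test, toss an independent coin with heads probability $\gamma=\lambda/(1+\lambda)$. Then a head occurs before any test fails with probability $\ell(v)$.*

*Proof.* Since $|\langle u,1|\pi\rangle|^2=G^{-D}w(u)$, definitions (3) and (4) give

$$
\mathbf{RSR}=|\pi\rangle\langle\pi|\otimes(1-\mathbf H).
$$

Let $|\xi\rangle=|\pi\rangle\otimes|\psi_v\rangle$, and let $\mathbf M_t=\cdots\mathbf{SRS}$ be the product of the first $t\ge1$ projectors. Merging the two middle factors gives $\mathbf M_t^\dagger\mathbf M_t=\mathbf S(\mathbf{RS})^{t-1}$. As $\mathbf R|\xi\rangle=|\xi\rangle$, the first $t$ tests pass with probability

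$$
\|\mathbf M_t|\xi\rangle\|^2=\langle\xi|(\mathbf{RSR})^t|\xi\rangle=\langle\psi_v|(1-\mathbf H)^t|\psi_v\rangle.
$$

This also holds for $t=0$. The first head follows exactly $t$ tails with probability $\gamma(1-\gamma)^t$, and

$$
\sum_{t\ge0}\gamma(1-\gamma)^t(1-\mathbf H)^t=\gamma\big(\gamma+(1-\gamma)\mathbf H\big)^{-1}=\lambda(\mathbf H+\lambda)^{-1}.
$$

Taking the expectation in $|\psi_v\rangle$ proves the claim. $\blacksquare$

## C Sampling algorithm and its runtime

> **Algorithm 1.** Repeat the following *trial* until a feature is returned.
>
> 1. Prepare $|\pi\rangle$ and measure it, obtaining $(v,b)$. If $b=0$, end the trial.
> 2. Prepare $|\pi\rangle\otimes|\psi_v\rangle$.
> 3. For $t=1,2,\dots$, toss the coin.
>    - On heads, **return** $v$.
>    - On tails, test $\mathbf S$ if $t$ is odd and $\mathbf R$ if $t$ is even. If the test fails, end the trial.

We first count the gates in one operation and then prove Theorem 1. The count uses three standard facts.

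- Two $r$-bit integers can be multiplied reversibly with $O(r\log r)$ gates [13]. This is also the multiplication bound used in Ref. [1].
- Elementary functions can be evaluated reversibly to $r$ bits with $\operatorname{poly}(r)$ gates.
- For every $G$, the state $G^{-1/2}\sum_{j=0}^{G-1}|j\rangle$ can be prepared exactly with $O(\log G)$ gates [14]. Hadamard gates suffice when $G$ is a power of two.

A feature $u$ is stored as the integer vector $Gu$. If $\mathcal O_\tau$ expects $u$ in fixed-point form, the conversion takes $D$ multiplications, which fit within the bound below.

**Lemma 1** (Cost of one operation). *Preparing $|\pi\rangle$ or $|\psi_v\rangle$, testing $\mathbf R$ or $\mathbf S$, and reflecting about $|\pi\rangle$ can each be done to precision $\eta$ with $O(1)$ oracle queries, in time*

$$
O(D\log G\log\log G+T_\rho+T_\tau)\times\operatorname{polylog}(1/\eta).
$$

*Proof.* To obtain a unitary $\mathbf U$ with $\mathbf U|0\rangle=|\pi\rangle$, prepare the uniform superposition over $u$ and query $\mathcal O_\tau$. Compute the angle $\arcsin\sqrt{w(u)}$ to within $O(\eta)$, for which $O(\log(1/\eta))$ bits of $w(u)$ suffice. Rotate the flag by this angle and uncompute the workspace. The error in operator norm is at most the largest error in the angle.

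Next let $\mathbf Z$ multiply $|u,b\rangle|x\rangle$ by $\varphi(u,x)$. For each coordinate $d$, compute the integer $(Gu_d)\,x_d$, apply $\operatorname{diag}(1,\mathrm e^{-2\pi\mathrm i2^j/G})$ to its bit of weight $2^j$ for every $j$, and uncompute. This implements $\mathbf Z$ exactly with $O(D\log G\log\log G)$ gates. The unitary $\mathbf W=\mathbf Z(1\otimes\mathcal O_\rho)$ maps $|u,b\rangle|0\rangle$ to $|u,b\rangle|\psi_u\rangle$, so it prepares $|\psi_v\rangle$.

Finally, $\mathbf R=\mathbf U\Pi_0\mathbf U^\dagger$ and $1-\mathbf S=\mathbf W\Pi_1\mathbf W^\dagger$. Here $\Pi_0$ checks that the feature register and the flag are zero, and $\Pi_1$ checks that the flag is one and the data register is zero. Each check is computed into one qubit with $O(D\log G)$ gates, with the workspace uncomputed. Measuring this qubit gives the test, and applying a sign conditioned on it gives the reflection. $\blacksquare$

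*Proof of Theorem 1.* Put $L=\lceil\ln(8/\Delta)\rceil$, and suppose first that $\epsilon\le1$.

**Output distribution.** By Propositions 1 and 2, a trial returns $v$ with probability $G^{-D}w(v)\ell(v)=a\,p^*(v)$. The trials are independent and $a>0$. Hence Algorithm 1 stops almost surely, and its output has exactly the distribution $p^*$.

**Cutoff.** The algorithm needs more than $n$ trials with probability $(1-a)^n$. It needs more than $n$ tosses in total only if the first $n$ tosses are tails, which has probability $(1-\gamma)^n$. Both $1/a$ and $1/\gamma=1/\lambda+1$ are at most $1/\lambda+1/s$. We choose

$$
n=\Big\lceil\frac{Q_{\max}}\epsilon+\frac{Q_{\max}}c\Big\rceil L=O(\kappa L).
$$

Each of the two probabilities is then at most $\mathrm e^{-L}\le\Delta/8$. If the algorithm is about to begin trial $n+1$ or toss $n+1$, we stop it and return $v=0$. This happens with probability at most $\Delta/4$, so it changes the output distribution by at most $\Delta/2$ in $\ell_1$ norm.

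**Precision and cost.** The truncated algorithm performs $O(n)$ coin tosses and operations from Lemma 1. Replacing the ideal operations one at a time by implementations of precision $\eta$ changes the output distribution by $O(n\eta)$ in $\ell_1$ norm. This is at most $\Delta/2$ for a suitable $\eta=\Theta(\Delta/n)$. A toss costs one gate and one measurement, and a counter update costs $O(\log n)$ gates. Lemma 1 now gives the stated runtime and query count, which completes the proof for $\epsilon\le1$.

**Extension to $\epsilon>1$.** Only the term $Q_{\max}/c$ in $n$, the cost of waiting for $b=1$, can now be too large. We reduce it by the randomized Grover search of Boyer et al. [15]. Let $m=\lceil\sqrt{Q_{\max}/c}\,\rceil\ge s^{-1/2}$. After every $m$ ordinary trials, insert one *boosted* trial. It differs only in Step 1, where we apply $j$ Grover iterations before measuring, with $j$ uniform in $\{0,\dots,m-1\}$. One iteration applies the sign $(-1)^b$ and then reflects about $|\pi\rangle$.

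Write $s=\sin^2\theta$ with $0<\theta\le\pi/2$. The iterations only rescale the two flag components of $|\pi\rangle$, giving the component $b=1$ the amplitude $\sin((2j+1)\theta)$. Every trial therefore still returns $v$ with probability proportional to $p^*(v)$, and the output distribution remains $p^*$. There are two cases.

- If $s\ge\min\{\lambda,1/2\}$, an ordinary trial succeeds with probability $a\ge(2/\lambda+2)^{-1}$.
- Otherwise $\sin2\theta\ge\sqrt s\ge1/m$. A boosted trial then finds $b=1$ with probability
$$
\frac1m\sum_{j=0}^{m-1}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4m\theta}{4m\sin2\theta}\ge\frac14.
$$
Given $b=1$, it accepts with probability $a/s\ge\lambda/(\lambda+s)\ge1/2$. So it succeeds with probability at least $1/8$.

Take $n=\lceil2/\lambda+8m\rceil L=O(\kappa L)$. In either case, $n$ ordinary trials and their $\lfloor n/m\rfloor\ge8L$ boosted trials all fail with probability at most $\mathrm e^{-L}$. Also $(1-\gamma)^n\le\mathrm e^{-L}$. We stop after these trials or after $n$ tosses. The boosted trials use at most $n$ Grover iterations in total, so the cutoff, precision, and cost estimates apply as before. $\blacksquare$

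**Remark 1** (Necessity of the term $\sqrt{Q_{\max}}$). Take $G=2$, and let $Q^{(\tau)}$ equal $2^D$ at one unknown feature $v_0$ and vanish elsewhere. The kernel is real, $\tilde k(0,0)=1$, and $p^*$ is the point mass at $v_0$ for every $\epsilon$. Sampling with $\Delta=1/2$ thus solves unstructured search among $Q_{\max}$ items with probability at least $3/4$. This requires $\Omega(\sqrt{Q_{\max}})$ queries to $\mathcal O_\tau$ [16], however large $\epsilon$ is.
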